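# Strong controllability of differential inclusions on long time intervals: an exact adjoint criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study error bounds, with constants independent of the length of the time interval, for two-point problems governed by autonomous or time-periodic differential inclusions in $\mathbb R^m$, near a bounded family of reference arcs. For bounded Lipschitz inclusions, convex-valued or not, such a bound holds in the uniform norm, for the system and all its small perturbations, if and only if Clarke's Hamiltonian inclusion has no nonzero bounded adjoint arc along the limits of the family. Filippov's estimate then holds with an exponentially decreasing kernel, and the supremum of the possible rates is the least growth exponent of the adjoint arcs. For sub-Lipschitz inclusions with unbounded values, a condition on Mordukhovich's coderivative gives the estimate in the Sobolev norm near arcs of bounded speed. For bounded Lipschitz inclusions we deduce a shadowing theorem on the whole line. Its hypothesis is also necessary for $C^1$ control systems whose Hamiltonian is differentiable in the state.

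**Key Words.** Differential inclusion, strong controllability, seminormality, error bound, Hamiltonian inclusion, Mordukhovich's coderivative, shadowing.

**AMS subject classifications.** 34A60, 93B05, 49J52, 49K21, 37C50.

## 1 Introduction

This paper concerns the system

$$\dot x(t)\in F(t,x(t))\ \text{ a.e. } t\in[a,b],\qquad (x(a),x(b))\in S \tag{1}$$

when $b-a$ is large. The set $S\subset\mathbb R^m\times\mathbb R^m$ is closed, and $F$ is either autonomous or $1$-periodic in $t$. We put $\mathbb T=\mathbb R$ in the first case and $\mathbb T=\mathbb Z$ in the second, and we always take $a,b\in\mathbb T$.

On a fixed interval, Jourani [10] proved for sub-Lipschitz $F$ that the absence of nonzero adjoint arcs along a solution implies *seminormality*: a nearby trajectory which misses the endpoint constraint can be corrected at a cost proportional to the miss. Strong local controllability follows. A criterion based on tangent cones was recently given by Bivas and Minkov [1]. These results give no information on how the constants depend on $b-a$. Filippov's theorem [7], which corrects errors in the dynamics, has a constant growing exponentially with $b-a$. We ask when both corrections can be made with one constant for all long intervals.

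Let $\mathbb B$ be the closed unit ball. Fix $M>0$ and a set $\mathcal Z$ of *reference functions* $z:[a,b]\to M\mathbb B$, whose domains may vary. For instance, $\mathcal Z$ may consist of the restrictions of one bounded trajectory, or of all functions with values in a given compact set. The letter $J$ stands for an arbitrary subinterval of $[a,b]$ of length at most one.

A *perturbation of size* $\eta\le 1/2$ is a quadruple $\pi=(A,e,f,\sigma)$, with $A,e,f$ measurable, such that
$$\|A(t)-I\|\le\eta,\qquad |e(t)|\le\eta,\qquad \int_J|f|\le\eta,\qquad |\sigma|\le\eta .$$
It models errors of actuation and measurement, a disturbance and a displacement of $S$:

$$\dot x(t)\in F_\pi(t,x(t)):=A(t)F(t,x(t)+e(t))+f(t),\qquad (x(a),x(b))+\sigma\in S. \tag{2}$$

The *defects* of an arc $y$ are
$$\rho(t)=d\big(\dot y(t),F_\pi(t,y(t))\big),\qquad \rho_0=d\big((y(a),y(b))+\sigma,S\big).$$
The pair $(\pi,y)$ is *$\eta$-admissible* if $\pi$ has size $\eta$, $b-a\ge1/\eta$, $\|y-z\|_\infty\le\eta$ for some $z\in\mathcal Z$ with domain $[a,b]$, and
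$$\rho_0\le\eta,\qquad \int_J\rho\le\eta,\qquad \int_J(|\dot y|-M)^+\le\eta .$$
Since $S$ couples the two ends, we measure time with the circle distance $\delta(t,s)=\min\{|t-s|,\,b-a-|t-s|\}$. We put
$$W_\gamma(t)=e^{-\gamma\delta(t,a)}\rho_0+\int_a^b e^{-\gamma\delta(t,s)}\rho(s)\,ds .$$

- System (1) has the *error bound of rate* $\gamma>0$ along $\mathcal Z$ if there are $\eta,K>0$ such that, for every $\eta$-admissible pair $(\pi,y)$, system (2) has a solution $x$ with
$$|x(t)-y(t)|\le K\,W_\gamma(t)\qquad\forall t\in[a,b]. \tag{3}$$

- It is *uniformly $L^r$-seminormal* along $\mathcal Z$, where $1\le r\le\infty$, if the same is true with (3) replaced by
$$\|x-y\|_\infty+\|x-y\|_{L^r}\le K\big(\rho_0+\|\rho\|_{L^r}\big). \tag{4}$$

By Young's inequality, the first property implies the second for every $r$.

For smooth dynamics without control or endpoint constraint, estimate (4) with $r=\infty$ is known as Lipschitz shadowing. Pilyugin and Tikhomirov [19] showed that a diffeomorphism has this property exactly when it is structurally stable. They used theorems of Pliss [20] and Mañé [14], and the dual form of Mañé's condition is the absence of bounded orbits of nonzero covectors. Recent sufficient conditions for nonautonomous equations are in [6]. For set-valued dynamics, the long-time estimates known to us assume contractivity or hyperbolicity ([4], [5], [11], [18]). Such assumptions are far from necessary, because an error in a neutral direction may be removed by the control. We know of no necessary and sufficient condition for inclusions.

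Our main result, Theorem 5.1, gives such a condition for bounded Lipschitz $F$. Both properties above are equivalent to the absence of nonzero *bounded* adjoint arcs of the Hamiltonian inclusion. These arcs are defined on the whole line, or on two half-lines coupled by the transversality condition. The theorem also determines the supremum of the rates $\gamma$ in (3). No convexity is assumed, and $x$ is an ordinary trajectory.

The sufficiency rests on an estimate for approximate adjoint arcs (Section 3) and on an error bound in the Sobolev norm for sub-Lipschitz inclusions (Section 4). The latter complements the fixed-interval theorems of [10] but does not contain them, since on long intervals velocities must be convexified together with the adjoint equation. Section 6 treats the whole line. It shows that for a smooth class of systems the converse needs no perturbations, and that in general it does.

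The following hypotheses are in force throughout. The second is a global form of the sub-Lipschitz condition of Loewen and Rockafellar [13].

**(H₁)** *$F$ has nonempty closed values, is measurable in $t$, and $F(t+\tau,x)=F(t,x)$ for all $\tau\in\mathbb T$.*

**(H₂)** *There is $k>0$ such that $d(v,F(t,x'))\le k(1+|v|)|x-x'|$ for all $t,x,x'$ and all $v\in F(t,x)$.*

## 2 Background

An arc is an absolutely continuous function. We write $N^F$ and $N_L$ for the Fréchet and limiting normal cones, and refer to [15] for their calculus. For a multivalued mapping $G$, the relation $w\in D_L^*G(x,v)(-p)$ means that $(w,p)\in N_L(\mathrm{Gr}\,G,(x,v))$. By (H₂), $F(t,\cdot)$ has closed graph and is lower semicontinuous, and

$$w\in D_L^*F(t,\cdot)(x,v)(-p)\ \Longrightarrow\ |w|\le k(1+|v|)|p|. \tag{5}$$

We use the following necessary conditions ([23, Theorem 7.4.1]; see also [9]).

**Theorem 2.1** *Let $\bar X$ minimize $g(X(a),X(b))$ over the arcs satisfying $\dot X\in\Phi(t,X)$ and $(X(a),X(b))\in C$. Suppose that $g$ is Lipschitz, $C$ is closed, and $\Phi$ is $\mathcal L\times\mathcal B$-measurable with nonempty values and closed graph for each $t$. Suppose that, for an integrable function $k_0$ and a constant $k_1$,*
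$$d(V,\Phi(t,X'))\le\big(k_0(t)+k_1|V-\dot{\bar X}(t)|\big)|X-X'|$$
*whenever $X,X'\in\bar X(t)+\mathbb B$ and $V\in\Phi(t,X)$. Then there are $\mu\ge0$ and an arc $P$, not both zero, such that*
$$\dot P\in\mathrm{co}\,D_L^*\Phi(t,\cdot)(\bar X,\dot{\bar X})(-P),\qquad \langle P,\dot{\bar X}\rangle=\max_{V\in\Phi(t,\bar X)}\langle P,V\rangle\quad\text{a.e.},$$
$$(P(a),-P(b))\in\mu\,\partial_Lg(\bar X(a),\bar X(b))+N_L\big(C,(\bar X(a),\bar X(b))\big).$$

We also use three classical facts. The first two concern compact intervals.

**(L)** Let $Q(t)$ be integrably bounded with measurable graph, and let $u(t)\in\mathrm{co}\,Q(t)$ be measurable. For each $\varepsilon>0$ there is a measurable selection $v$ of $Q$ with $|\int_s^t(v-u)|\le\varepsilon$ for all $s,t$. This is Lyapunov's theorem applied on a fine partition.

**(R)** For an integrably bounded Lipschitz inclusion with closed values, every *relaxed* trajectory, that is, trajectory of the convexified inclusion, is a uniform limit of trajectories with the same initial point. A bounded sequence of relaxed trajectories has a subsequence converging uniformly to a relaxed trajectory.

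**(B)** A pointwise limit of continuous maps from a nonempty completely metrizable space into a metric space has a point of continuity.

## 3 Normality and an estimate for adjoint arcs

**Definition 3.1** *Let $(\pi_i,y_i)$ be $\eta_i$-admissible on $[a_i,b_i]$, with $\eta_i\to0$.*

*1) A function $\zeta$ is an* interior limit *if $y_i(\tau_i+\cdot)\to\zeta$ locally uniformly on $\mathbb R$, where $\tau_i\in\mathbb T$, $\tau_i-a_i\to\infty$ and $b_i-\tau_i\to\infty$.*

*2) It is an* end limit *if $y_i(a_i+\cdot)\to\zeta$ on $[0,\infty)$ and $y_i(b_i+\cdot)\to\zeta$ on $(-\infty,0]$, locally uniformly. In this case $\zeta$ has two values at $0$, and $(\zeta(0+),\zeta(0-))\in S$.*

In both cases we use the variable of $\zeta$ as a coordinate on the corresponding part of $[a_i,b_i]$. By (H₁), this does not change $F$. The $y_i$ are bounded and their derivatives are locally equi-integrable, so convergent subsequences always exist. Put

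$$\Gamma_F(t,x,p)=\mathrm{co}\Big\{(v,w):\ v\in F(t,x)\cap M\mathbb B,\ \ w\in D_L^*F(t,\cdot)(x,v)(-p),\ \ \langle p,v\rangle=\max_{u\in F(t,x)}\langle p,u\rangle\Big\}.$$

By (5), the closedness of $N_L$ and the lower semicontinuity of $F(t,\cdot)$, the mapping $\Gamma_F(t,\cdot,\cdot)$ has closed graph and compact convex values.

**Definition 3.2** *An* adjoint arc *along a limit $\zeta$ is a locally absolutely continuous function $p$ on $\mathbb R$ such that*
$$(\dot\zeta(t),\dot p(t))\in\Gamma_F(t,\zeta(t),p(t))\quad\text{a.e.} \tag{6}$$
*For an end limit, $p$ is defined separately on the two half-lines and must also satisfy*
$$(p(0+),-p(0-))\in N_L\big(S,(\zeta(0+),\zeta(0-))\big). \tag{7}$$
*System (1) is* normal along $\mathcal Z$ *if no limit carries a nonzero bounded adjoint arc. We denote by $\gamma_F\in[0,\infty]$ the infimum of those $\gamma\ge0$ for which some limit carries a nonzero adjoint arc with $|p(t)|=O(e^{\gamma|t|})$.*

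Adjoint arcs satisfy $|\dot p|\le\ell|p|$, where $\ell=k(1+M)$. Hence, on each half-line, $p$ vanishes identically or nowhere.

**Lemma 3.1** *System (1) is normal along $\mathcal Z$ if and only if $\gamma_F>0$.*

**Proof.** A nonzero bounded adjoint arc gives $\gamma_F=0$. Conversely, suppose that $\gamma_F=0$. There are $\gamma_n\to0$ and nonzero adjoint arcs $p_n$ along limits $\zeta_n$ such that $e^{-\gamma_n|t|}|p_n(t)|$ tends to $0$ at infinity. Let $t_n$ maximize this function, and normalize so that $|p_n(t_n)|=1$. Then $|p_n(t)|\le e^{\gamma_n|t-t_n|}$.

Pass to a subsequence. If the $\zeta_n$ are end limits and $(t_n)$ is bounded, leave the arcs in place. Otherwise translate $(\zeta_n,p_n)$ by an element of $\mathbb T$ within distance one of $t_n$. A further subsequence converges locally uniformly to a pair $(\zeta,p)$ with $p\neq0$ and $|p|\le1$. A diagonal choice of admissible arcs shows that $\zeta$ is an end limit in the first case and an interior limit in the second. Relation (6), and (7) in the first case, pass to the limit by closedness and Mazur's lemma. ◇

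For each interval $[a,b]$ of length at least $2$, fix a partition into *cells* $I_1,\dots,I_n$ with lengths in $[1,2]$. Let $x$ solve (2), and let $c\ge0$ be constant on each cell. We call an arc $p$ *$c$-adjoint* to $x$ if, almost everywhere,

$$\dot p\in\mathrm{co}\bigcup_{|p'-p|\le c}D_L^*F_\pi(t,\cdot)(x,\dot x)(-p')+c\,\mathbb B, \tag{8}$$
$$\langle p,u-\dot x\rangle\le c\,|u-\dot x|\qquad\forall u\in F_\pi(t,x), \tag{9}$$
and if
$$(p(a),-p(b))\in N_L\big(S,(x(a),x(b))+\sigma\big). \tag{10}$$

The next proof adapts a compactness argument from the theory of linear dichotomies (cf. [22]).

**Theorem 3.1** *Let $0<\gamma<\gamma_F$. There are $\eta_1,C>0$ such that, if $x$ solves (2), $(\pi,x)$ is $\eta_1$-admissible and $p$ is $c$-adjoint to $x$, then*
$$|p(t)|\le C\,V(t)\quad\forall t\in[a,b],\qquad\text{where }\ V(t):=\int_a^be^{-\gamma\delta(t,s)}c(s)\,ds .$$

**Proof.** The triangle inequality for $\delta$ and the constancy of $c$ on the cells give

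$$V(t)\le e^{\gamma\delta(t,t')}V(t'),\qquad c(t)\le e^{2\gamma}V(t). \tag{11}$$

Suppose that the assertion fails for $\eta_1=1/i$ and $C=i$, with data $(\pi_i,x_i,p_i,c_i)$. Adding a small constant to $c_i$, we may assume that $V_i>0$. Let $t_i$ maximize $|p_i|/V_i$, and multiply $(p_i,c_i)$ by a positive number so that $|p_i(t_i)|=1$. Then $V_i(t_i)<1/i$, and (11) gives

$$|p_i(t)|\le e^{\gamma\delta(t,t_i)},\qquad c_i(t)\le \tfrac1i\,e^{2\gamma+\gamma\delta(t,t_i)}. \tag{12}$$

Along a subsequence, either $\delta(t_i,a_i)\to\infty$ or $\delta(t_i,a_i)$ is bounded. In the first case choose $\tau_i\in\mathbb T$ with $|\tau_i-t_i|\le1$ and extract an interior limit $\zeta$ of $(x_i)$. In the second case extract an end limit $\zeta$. In the coordinate of $\zeta$, the points $t_i$ are bounded and $c_i\to0$ locally uniformly.

Put $v_i=A_i^{-1}(\dot x_i-f_i)\in F(t,x_i+e_i)$. Both $v_i-\dot x_i$ and $(|v_i|-M)^+$ tend to $0$ in $L^1_{\rm loc}$, and we may assume that they do so almost everywhere. Thus $v_i\to\dot\zeta$ weakly in $L^1_{\rm loc}$. An affine change of variables gives

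$$D_L^*F_{\pi_i}(t,\cdot)(x_i,\dot x_i)(-p')=D_L^*F(t,\cdot)(x_i+e_i,v_i)(-A_i^Tp'). \tag{13}$$

Hence (5) and (8) yield $|\dot p_i|\le2k(1+|v_i|)(|p_i|+c_i)+c_i$, so the $\dot p_i$ are locally equi-integrable. We may assume that $p_i\to p$ locally uniformly and $\dot p_i\to\dot p$ weakly in $L^1_{\rm loc}$. By (12) and the normalization, $p\ne0$ and $|p(t)|=O(e^{\gamma|t|})$.

For almost every $t$, the sequence $(v_i(t),\dot p_i(t))$ is bounded. Let $(v,w)$ be a cluster point. Then $v\in F(t,\zeta(t))\cap M\mathbb B$. By (8), (13), Carathéodory's theorem and the closedness of $N_L$,
$$w\in\mathrm{co}\,D_L^*F(t,\cdot)(\zeta(t),v)(-p(t)).$$
By (9) and lower semicontinuity, $v$ maximizes $\langle p(t),\cdot\rangle$ on $F(t,\zeta(t))$. So $(v,w)\in\Gamma_F(t,\zeta(t),p(t))$, and Mazur's lemma gives (6). For an end limit, (10) gives (7). Thus $p$ is a nonzero adjoint arc, which contradicts $\gamma<\gamma_F$. ◇

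## 4 Error bound and strong controllability of sub-Lipschitz inclusions

For an arc $h$ on $[a,b]$, put
$$[h](t)=|h(t)|+\int_{[t-1,t+1]\cap[a,b]}|\dot h(s)|\,ds .$$

**Theorem 4.1** *Suppose that (1) is normal along $\mathcal Z$, and let $0<\gamma<\gamma_F$. There are $\eta,K>0$ such that, for every $\eta$-admissible pair $(\pi,y)$, system (2) has a solution $x$ with*
$$[x-y](t)\le K\,W_\gamma(t)\qquad\forall t\in[a,b]. \tag{14}$$

**Proof.** Let $\eta_1$ and $C$ be given by Theorem 3.1. Put $C_1=2C+e^{2\gamma}$ and $K_0=8e^{2\gamma}C_1$. For an $\eta$-admissible pair, $W:=W_\gamma$ satisfies

$$W\le C_\gamma\eta,\qquad C_\gamma=1+4/(1-e^{-\gamma}). \tag{15}$$

Choose $\eta$ with $2(1+K_0C_\gamma)\eta\le\eta_1$. We may assume that $y$ does not solve (2), so that $W>0$. Put
$$W_j=\min_{I_j}W,\qquad \|h\|_j=\int_{I_j}(|h|+|\dot h|).$$
Then $\max_{I_j}|h|\le\|h\|_j$ and $\int_{I_j}W\le2e^{2\gamma}W_j$.

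*Step 1: a homotopy.* Choose a measurable $\beta$ and a vector $\beta_0$ with $|\beta|=\rho$, $|\beta_0|=\rho_0$ and
$$\dot y-\beta\in F_\pi(t,y),\qquad (y(a),y(b))+\sigma-\beta_0\in S .$$
Put $\pi_\lambda=(A,e,f+\lambda\beta,\sigma-\lambda\beta_0)$. Let $\mathcal X$ be the set of pairs $(x,\lambda)\in W^{1,1}\times[0,1]$ such that $x$ solves (2) for $\pi_\lambda$. This set is closed and contains $(y,1)$. Define on $\mathcal X$
$$\Psi(x,\lambda)=\lambda+\max_j\frac{\|x-y\|_j}{K_0W_j}.$$
Take $\varepsilon>0$ with $\varepsilon\,(1+C_1\int_a^bW)\le1/2$. Since $\Psi(y,1)=1$, Ekeland's principle gives $(\bar x,\bar\lambda)\in\mathcal X$ with $\Psi(\bar x,\bar\lambda)\le1$ which minimizes
$$\Psi(x,\lambda)+\varepsilon|\lambda-\bar\lambda|+\varepsilon\int_a^b\big(|x-\bar x|+|\dot x-\dot{\bar x}|\big)$$
over $\mathcal X$. In particular, $\|\bar x-y\|_j\le K_0W_j$ for all $j$.

If $\bar\lambda=0$, then $\bar x$ solves (2) and satisfies (14) with $K=4e^\gamma K_0$. Suppose therefore that $\bar\lambda>0$. By (15) and the choice of $\eta$, the pair $(\pi_{\bar\lambda},\bar x)$ is $\eta_1$-admissible.

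*Step 2: multipliers.* Regard $\lambda$ and $\xi=(\xi_0,\dots,\xi_n)$ as additional states, with $\dot\lambda=0$, $\dot\xi=L(t,x,\dot x)$ and $\xi(a)=0$, where
$$L_0(t,x,u)=|x-\bar x(t)|+|u-\dot{\bar x}(t)|,\qquad L_j(t,x,u)=\mathbf 1_{I_j}(t)\big(|x-y(t)|+|u-\dot y(t)|\big).$$
The cost becomes a Lipschitz function of $(\lambda(b),\xi(b))$. The remaining endpoint constraints are $\lambda(b)\in[0,1]$ and $(x(a),x(b))+\sigma-\lambda(b)\beta_0\in S$. Since $f$ and $\beta$ are integrable, (H₂) shows that Theorem 2.1 applies. It gives $\mu\ge0$ and an arc $(p,p_\lambda,p_\xi)$, not all zero.

The dynamics do not depend on $\xi$, so $p_\xi$ is constant. The transversality condition gives (10) for $(\pi_{\bar\lambda},\bar x)$, and
$$-p_\xi=\mu\Big(\varepsilon,\frac{\theta_1}{K_0W_1},\dots,\frac{\theta_n}{K_0W_n}\Big),\qquad\theta_j\ge0,\quad\sum_j\theta_j=1 .$$
Put $\nu=(p(a),-p(b))$. Because $\bar\lambda>0$, the normal cone to $[0,1]$ at $\bar\lambda$ lies in $[0,\infty)$, so transversality also gives

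$$p_\lambda(a)=0,\qquad -p_\lambda(b)\ge(1-\varepsilon)\mu-\langle\nu,\beta_0\rangle. \tag{16}$$

Put $c=\mu\big(\varepsilon+\theta_j/(K_0W_j)\big)$ on $I_j$. The function $\langle p_\xi,L(t,x,u)\rangle$ is Lipschitz with constant $c(t)$ in each of $x$ and $u$. Apart from the free variable $\xi$ and the equation $\dot\lambda=0$, the graph of the enlarged inclusion is the graph of $L(t,\cdot,\cdot)$ over the set
$$\{(x,\lambda,u):\ (x,u-\lambda\beta(t))\in\mathrm{Gr}\,F_\pi(t,\cdot)\}.$$
The limiting normals to this set are the vectors $(w,-\langle p',\beta(t)\rangle,p')$, where $(w,p')$ is a limiting normal to $\mathrm{Gr}\,F_\pi(t,\cdot)$. By the sum rule, the Euler–Lagrange inclusion therefore gives (8) for $(\pi_{\bar\lambda},\bar x)$, together with

$$|\dot p_\lambda|\le(|p|+c)\rho. \tag{17}$$

The maximum condition gives (9). Thus $p$ is $c$-adjoint to $\bar x$.

*Step 3: contradiction.* Theorem 3.1 gives $|p|\le CV$, and $V(a)=V(b)$. Using (16), (17), (11) and Fubini's theorem, we obtain
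$$(1-\varepsilon)\mu\le|\nu|\rho_0+\int_a^b(|p|+c)\rho\le C_1\Big(V(a)\rho_0+\int_a^bV\rho\Big)=C_1\int_a^bcW .$$
The last term is at most $\mu\big(\frac14+\varepsilon C_1\int_a^bW\big)$. By the choice of $\varepsilon$, this forces $\mu=0$. Then $p_\xi=0$, $c=0$ and $p=0$, and $p_\lambda=0$ by (16) and (17). This contradicts the nontriviality of the multipliers. ◇

Integrating (14) gives seminormality and strong controllability in the Sobolev norm, with constants independent of the horizon.

**Corollary 4.1** *Under the assumptions of Theorem 4.1, the solution $x$ satisfies*
$$|x(a)-y(a)|+\int_a^b|\dot x-\dot y|\le K'\Big(\rho_0+\int_a^b\rho\Big),$$
*where $K'$ depends only on $K$ and $\gamma$. In particular, let $z\in\mathcal Z$ solve (1), with $|\dot z|\le M$ and $b-a\ge1/\eta$. For every $|\sigma|\le\eta$ there is a trajectory $x$ of $F$ with $(x(a),x(b))+\sigma\in S$ and*
$$[x-z](t)\le K|\sigma|\,e^{-\gamma\min\{t-a,\,b-t\}}.$$

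## 5 A necessary and sufficient condition

From now on we also assume

**(H₃)** *$F(t,x)\subset M\mathbb B$ for all $(t,x)$.*

Then $F$ and $\mathrm{co}\,F$ are Lipschitz in $x$ with constant $\ell$. Let $H(t,x,p)=\max_{v\in F(t,x)}\langle p,v\rangle$, and let $\partial H$ be Clarke's generalized gradient in $(x,p)$ [3]. We define *Hamiltonian adjoint arcs* and their exponent $\gamma_H$ as in Definition 3.2, with (6) replaced by

$$(-\dot p(t),\dot\zeta(t))\in\partial H(t,\zeta(t),p(t))\quad\text{a.e.} \tag{18}$$

**Theorem 5.1** *Under (H₁)–(H₃), the following assertions are equivalent.*

*i) No limit carries a nonzero bounded Hamiltonian adjoint arc.*

*ii) System (1) has the error bound of rate $\gamma$ along $\mathcal Z$ for some $\gamma>0$.*

*iii) It is uniformly $L^r$-seminormal along $\mathcal Z$ for every $r\in[1,\infty]$.*

*iv) It is uniformly $L^r$-seminormal along $\mathcal Z$ for some $r\in[1,\infty]$.*

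*Moreover, the error bound of rate $\gamma$ holds for $0<\gamma<\gamma_H$ and fails for $\gamma>\gamma_H$. If $F$ has convex values, it holds for $0<\gamma<\gamma_H$ in the stronger form (14).*

We need three lemmas. Identity (19) below is a weak form of the dualization theorems of Rockafellar [21] and Ioffe [9], and we include its short proof.

**Lemma 5.1** *The mappings $F$ and $\mathrm{co}\,F$ have the same limits, and*
$$\Gamma_{\mathrm{co}F}(t,x,p)=\{(v,w):\ (-w,v)\in\partial H(t,x,p)\}. \tag{19}$$
*Consequently $\gamma_H=\gamma_{\mathrm{co}F}$, and assertion i) is equivalent to $\gamma_H>0$.*

**Proof.** A pair admissible for $F$ is admissible for $\mathrm{co}\,F$. Conversely, let $(\pi,y)$ be $\eta$-admissible for $\mathrm{co}\,F$, and write $\dot y=u+\beta$ with $u\in\mathrm{co}\,F_\pi(t,y)$ and $\int_J|\beta|\le\eta$. By (L) there is a selection $v\in F_\pi(t,y)$ such that $y'=y+\int_a^\cdot(v-u)$ is within $\eta$ of $y$. Replacing $e$ by $e+y-y'$, we obtain an $(M+2)\eta$-admissible pair for $F$. So the limits coincide.

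To prove (19), we omit $t$. Suppose that $H$ is differentiable at $(x,p)$, and put $v=H_p(x,p)$. Then $v$ belongs to $F(x)$ and maximizes $\langle p,\cdot\rangle$ there. For $v'\in\mathrm{co}\,F(x')$,
$$\langle p,v'-v\rangle\le H(x',p)-H(x,p)=\langle H_x(x,p),x'-x\rangle+o(|x'-x|).$$
Hence $(v,-H_x(x,p))\in\Gamma_{\mathrm{co}F}(x,p)$. Taking limits and convex combinations gives the inclusion $\supset$.

For the other inclusion it suffices, by the closedness and convexity of $\partial H$, to consider a Fréchet normal $(w,p)$ to $\mathrm{Gr}\,\mathrm{co}\,F$ at $(x,v)$. By convexity, $\langle p,v\rangle=H(x,p)$. Fix $h,q\in\mathbb R^m$ and $R>0$. For $\tau>0$, let $v_\tau$ be the projection of $v+R\tau p$ onto $\mathrm{co}\,F(x-\tau h)$, and put $p_\tau=p+(v-v_\tau)/(R\tau)$. Then $H(x-\tau h,p_\tau)=\langle p_\tau,v_\tau\rangle$. Comparing $v_\tau$ with the point of $\mathrm{co}\,F(x-\tau h)$ nearest to $v$ gives
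$$|v_\tau-v|^2\le\tau^2\big(\ell^2|h|^2+4R\ell|h||p|\big).$$
So $p_\tau\to p$ as $R\to\infty$, uniformly in $\tau$. For fixed $R$, Fréchet normality gives
$$H(x,p_\tau+\tau q)-H(x-\tau h,p_\tau)\ge\tau\langle q,v\rangle+\langle p,v-v_\tau\rangle\ge\tau\big(\langle q,v\rangle-\langle w,h\rangle\big)-o(\tau).$$
Let $\tau\to0$ and then $R\to\infty$. Clarke's derivative of $H$ at $(x,p)$ in the direction $(h,q)$ is thus at least $\langle q,v\rangle-\langle w,h\rangle$. This means that $(-w,v)\in\partial H(x,p)$.

The last assertion follows from Lemma 3.1 applied to $\mathrm{co}\,F$. ◇

The next lemma is related to the fixed-interval results of Vinter [24] and of Palladino and Vinter [16]. We prove it by the Baire category method [2], in the form based on points of continuity [12].

**Lemma 5.2** *Suppose that $\gamma_H>0$. There is $\eta_2>0$ such that every relaxed solution $x_0$ of (2), for which $(\pi,x_0)$ is $\eta_2$-admissible for $\mathrm{co}\,F$, is a uniform limit of solutions of (2).*

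**Proof.** Let $\eta$ be given by Theorem 4.1 for $\mathrm{co}\,F$ and some $\gamma<\gamma_H$. Put $\eta_2=\eta/(M+3)$ and take $0<\varepsilon<\eta_2$. Let $\mathcal R$ be the set of relaxed solutions of (2) with $\|x-x_0\|_\infty<\varepsilon$. In the uniform norm, $\mathcal R$ is an open subset of a compact set. The map $x\mapsto\dot x$ from $\mathcal R$ to $L^1$ is a pointwise limit of difference quotients, which are continuous. By (B), it has a point of continuity $x$.

By (R), there are trajectories $y_i$ of $F_\pi$ converging uniformly to $x$. For large $i$, the pair $(\pi,y_i)$ is $\eta$-admissible for $\mathrm{co}\,F$, with $\rho=0$ and $\rho_0\to0$. Corollary 4.1 gives relaxed solutions $x_i$ of (2) with $x_i-y_i\to0$ in $W^{1,1}$. Then $x_i\to x$ in $\mathcal R$, so $\dot x_i\to\dot x$ in $L^1$. Therefore $\dot y_i\to\dot x$ in $L^1$. Since $F_\pi(t,\cdot)$ has closed graph, $x$ solves (2). ◇

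The third lemma contains the converse. We denote by $r'$ the exponent conjugate to $r$.

**Lemma 5.3** *Let $p$ be a Hamiltonian adjoint arc along a limit $\zeta$. Let $\omega\ge0$ be bounded and measurable, and let $\chi\ge0$ be Lipschitz, both vanishing outside $[-N,N]$. If (1) is uniformly $L^r$-seminormal with constant $K$, then*
$$\int\chi\,\omega\,|p|\le K\,\|\omega\|_{L^r}\,\|\dot\chi\,p\|_{L^{r'}}. \tag{20}$$
*If (1) has the error bound of rate $\gamma$ with constant $K$, then*
$$\int\chi\,\omega\,|p|\le K\iint e^{-\gamma|t-s|}\,\omega(s)\,|\dot\chi(t)|\,|p(t)|\,ds\,dt. \tag{21}$$

**Proof.** Assume that $p\ne0$. The set $\Omega=\{t\in[-N,N]:p(t)\ne0\}$ is the whole interval or one of its halves, and $|p|$ is bounded away from zero on it. Fix a small $\varepsilon>0$. The constants in $O(\cdot)$ depend only on $N$, $p$, $\omega$ and $M$.

*Step 1: passing to points of differentiability.* The set $\partial H$ is the convex hull of the limits of gradients. So, for almost every $t$, the vector $(-\dot p,\dot\zeta)$ is arbitrarily close to a convex combination of $2m+1$ gradients of $H(t,\cdot,\cdot)$ taken at points within $\varepsilon$ of $(\zeta(t),p(t))$. Measurable selection and (L) give measurable functions $\xi,q$ on $\Omega$ with the following properties:

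- $|\xi-\zeta|\le\varepsilon$ and $|q-p|\le\varepsilon$;
- $H(t,\cdot,\cdot)$ is differentiable at $(\xi(t),q(t))$, with gradient $(-w(t),v(t))$;
- the integrals of $w-\dot p$ and $v-\dot\zeta$ over subintervals of $\Omega$ have norm at most $\varepsilon$.

Note that $v\in F(t,\xi)$ and

$$H(t,\xi+h,q)=\langle q,v\rangle-\langle w,h\rangle+R(t,h), \tag{22}$$

where $|R(t,h)|\le2\ell|q(t)||h|$ and $R(t,h)=o(|h|)$ for almost every $t$.

Put $\tilde p(t)=p(0\pm)+\int_0^tw$ on $\Omega$, the sign being that of $t$, and $\tilde p=0$ elsewhere. Then $|\tilde p-p|\le\varepsilon$ on $[-N,N]$. On $\Omega$ define
$$A=I+\frac{\tilde p\,(q-\tilde p)^T}{|\tilde p|^2},$$
so that $A^T\tilde p=q$ and $\|A-I\|=O(\varepsilon)$.

*Step 2: a test arc.* Let $(\pi_i,y_i)$ be a sequence defining $\zeta$. Absorbing the defects into $f_i$ and $\sigma_i$, we may assume that $y_i$ solves (2) for $\pi_i$. Fix $i$ so large that the pair is $\varepsilon$-admissible, its interval $[a,b]$ has length at least $4N$, and $|y_i-\zeta|\le\varepsilon$ on $[-N,N]$. We regard $\Omega$ as a subset of $[a,b]$.

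Put $f=0$ on $\Omega$. Outside $\Omega$ put $A=A_i$, $f=f_i$ and $\xi=y_i+e_i$. For $0<\kappa<\varepsilon$, define $y$ by $y(a)=y_i(a)$ and
$$\dot y=Av+\kappa\,\omega\,\frac{\tilde p}{|\tilde p|}\ \text{ on }\Omega,\qquad \dot y=\dot y_i\ \text{ outside }\Omega .$$
By Step 1, $\|y-y_i\|_\infty=O(\varepsilon)$. Hence $e:=\xi-y$ is also $O(\varepsilon)$.

If $\zeta$ is an interior limit, put $s=(y_i(a),y_i(b))+\sigma_i\in S$. If it is an end limit, use (7) to choose $s\in S$ and $\nu\in N^F(S,s)$ within $\varepsilon$ of $(\zeta(0+),\zeta(0-))$ and $(p(0+),-p(0-))$ respectively. In both cases put $\sigma=s-(y(a),y(b))$ and $\pi=(A,e,f,\sigma)$.

The pair $(\pi,y)$ is $O(\varepsilon)$-admissible. Its defects satisfy $\rho_0=0$, $\rho\le\kappa\omega$ on $\Omega$, and $\rho=0$ elsewhere. For small $\varepsilon$, the hypothesis gives a solution $x$ of (2) satisfying (4) or (3). Put $\Delta=(x-y)/\kappa$. In either case $\|\Delta\|_\infty\le K_1$, where $K_1$ does not depend on $\varepsilon$ or $\kappa$.

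*Step 3: duality.* On $\Omega$ we have $\dot x\in AF(t,\xi+\kappa\Delta)$. Hence
$$\langle\tilde p,\dot x\rangle\le H(t,\xi+\kappa\Delta,q),\qquad \langle\tilde p,\dot y\rangle=\langle q,v\rangle+\kappa\,\omega|\tilde p| .$$
Since $\dot{\tilde p}=w$, relation (22) gives
$$\frac d{dt}\langle\tilde p,\Delta\rangle\le-\omega|\tilde p|+\frac{R(t,\kappa\Delta)}\kappa .$$
Multiply by $\chi$ and integrate by parts. By dominated convergence, the last term contributes $o(1)$ as $\kappa\to0$.

For an interior limit there is no boundary term. For an end limit, the boundary term to be added on the right is
$$\chi(0)\,\big\langle(p(0+),-p(0-)),(\Delta(a),\Delta(b))\big\rangle .$$
It is at most $2\chi(0)K_1\varepsilon+o(1)$, because $s+\kappa(\Delta(a),\Delta(b))\in S$ and $\nu\in N^F(S,s)$. In both cases,
$$\int\chi\,\omega\,|\tilde p|\le\int|\dot\chi|\,|\tilde p|\,|\Delta|+2\chi(0)K_1\varepsilon+o(1).$$

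Under (4) we have $\|\Delta\|_{L^r}\le K\|\omega\|_{L^r}$. Under (3) we have $|\Delta(t)|\le K\int e^{-\gamma|t-t'|}\omega(t')\,dt'$ on $[-N,N]$, since $b-a\ge4N$. Insert these bounds, let $\kappa\to0$, and then let $\varepsilon\to0$. This gives (20) and (21). ◇

**Proof of Theorem 5.1.** Let $0<\gamma<\gamma_H$, and let $(\pi,y)$ be $\eta$-admissible. If $\eta$ is small, Lemma 5.1 and Theorem 4.1 applied to $\mathrm{co}\,F$ give a relaxed solution $x_0$ of (2) with $[x_0-y]\le KW_\gamma$. This settles the convex-valued case.

In general, (15) shows that $(\pi,x_0)$ is $\eta_2$-admissible for $\mathrm{co}\,F$ when $\eta$ is small. Either $y$ solves (2), or $\min W_\gamma>0$. In the second case, Lemma 5.2 gives a solution $x$ of (2) with $\|x-x_0\|_\infty\le\min W_\gamma$. So (3) holds with constant $K+1$. This proves i) ⇒ ii), and the implications ii) ⇒ iii) ⇒ iv) are clear.

Assume iv), and let $p$ be a bounded Hamiltonian adjoint arc. If $r<\infty$, use (20) with $\omega=\mathbf 1_{[-1,1]}$ and $\chi=(1-|t|/N)^+$. The right-hand side is $O(N^{-1/r})$, so $p$ vanishes on $[-1,1]$, and hence everywhere. If $r=\infty$, take $\omega=\mathbf 1_{[-N,N]}$ and $\chi=(e^{-\alpha|t|}-e^{-\alpha N})^+$ with $\alpha=1/(2K)$. Letting $N\to\infty$ gives
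$$\int e^{-\alpha|t|}|p|\le\frac12\int e^{-\alpha|t|}|p|<\infty,$$
so again $p=0$. This proves i).

Finally, suppose that the error bound of rate $\gamma$ holds. Use (21) with $\omega=\mathbf 1_{[-1,1]}$ and $\chi=\min\{1,(N-|t|)^+\}$. For $N\ge2$ we obtain
$$\int_{-1}^1|p|\le4Ke^{2\gamma}\,e^{-\gamma N}\sup_{|t|\le N}|p(t)| .$$
So no nonzero Hamiltonian adjoint arc is $O(e^{\gamma'|t|})$ with $\gamma'<\gamma$. That is, $\gamma\le\gamma_H$. ◇

## 6 Shadowing

In this section there is no endpoint constraint, the system is not perturbed, and $\rho(t)=d(\dot y(t),F(t,y(t)))$. Time is not reparametrized.

Let $\Lambda\subset\mathbb R^m$ be compact. We say that $F$ has *Lipschitz shadowing near $\Lambda$* if there are $\eta,K>0$ with the following property. Whenever $b-a\ge1/\eta$ and $y:[a,b]\to\Lambda+\eta\mathbb B$ is an arc with $\|\rho\|_\infty\le\eta$, some trajectory $x$ of $F$ satisfies $\|x-y\|_\infty\le K\|\rho\|_\infty$.

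An *extremal in $\Lambda$* is a solution $(\zeta,p)$ of (18) on $\mathbb R$ with $\zeta(\mathbb R)\subset\Lambda$ and $p\neq0$. Let $\gamma_\Lambda$ be the infimum of those $\gamma\ge0$ for which some extremal in $\Lambda$ has $|p(t)|=O(e^{\gamma|t|})$. For the converse we use the hypothesis

**(H₄)** *$F(t,x)=\varphi(t,x,U)$, where $U$ is a compact metric space and $\varphi$, $\varphi_x$ are continuous. Moreover, $H(t,\cdot,p)$ is differentiable for all $(t,p)$.*

**Theorem 6.1** *Assume (H₁)–(H₃).*

*1) Suppose that there is no bounded extremal in $\Lambda$. Then $F$ has Lipschitz shadowing near $\Lambda$, and $\gamma_\Lambda>0$. For $0<\gamma<\gamma_\Lambda$ there are $\eta,K>0$ such that, for every locally absolutely continuous $y:\mathbb R\to\Lambda+\eta\mathbb B$ with $\sup_t\int_t^{t+1}\rho\le\eta$, some trajectory $x$ of $F$ on $\mathbb R$ satisfies*
$$|x(t)-y(t)|\le K\int_{\mathbb R}e^{-\gamma|t-s|}\rho(s)\,ds\qquad\forall t\in\mathbb R. \tag{23}$$

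*2) Conversely, if (H₄) holds and $F$ has Lipschitz shadowing near $\Lambda$, then there is no bounded extremal in $\Lambda$.*

**Proof.** 1) Enlarge $M$ so that $\Lambda\subset M\mathbb B$. Take $S=\mathbb R^m\times\mathbb R^m$, and let $\mathcal Z$ consist of all functions with values in $\Lambda$. By (7), end limits carry only the zero adjoint arc. Interior limits have values in $\Lambda$, and by Lemma 5.1 they include all relaxed trajectories on $\mathbb R$ with values in $\Lambda$. Hence $\gamma_H=\gamma_\Lambda$, and Theorem 5.1 gives the first two assertions.

Let $\eta'$ be given by Theorem 4.1 for $\mathrm{co}\,F$. Let $y:\mathbb R\to\Lambda+\eta'\mathbb B$ have a defect $\hat\rho$ relative to $\mathrm{co}\,F$ with $\sup_t\int_t^{t+1}\hat\rho\le\eta'$. Apply Theorem 4.1 on $[-n,n]$. There,
$$\delta(t,s)\ge\min\{|t-s|,\ (n-|t|)+(n-|s|)\},$$
so the second alternative contributes $O(e^{-\gamma(n-|t|)})$ to $W_\gamma(t)$. Let $n\to\infty$, and use (R) and the weak lower semicontinuity of the $L^1$ norm. We obtain a relaxed trajectory $x_0$ on $\mathbb R$ with

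$$[x_0-y](t)\le K\int_{\mathbb R}e^{-\gamma|t-s|}\hat\rho(s)\,ds. \tag{24}$$

Now let $y$ be as in the statement, with $\eta$ so small that $x_0$ takes its values in $\Lambda+\frac{\eta'}3\mathbb B$. If $\rho=0$, take $x=y$. Otherwise the right-hand side of (23) is at least a positive multiple of $e^{-\gamma|t|}$. So it suffices to find, for $0<\varepsilon<\eta'/3$, a trajectory $x$ of $F$ with $|x-x_0|\le\varepsilon e^{-\gamma|t|}$.

Let $\mathcal R_0$ be the set of relaxed trajectories with $\sup_te^{\gamma|t|}|x(t)-x_0(t)|<\varepsilon$. Its closure $\mathcal R$ for locally uniform convergence is compact. By (B), the map $x\mapsto\dot x\in L^1_{\rm loc}$ has a point of continuity $x\in\mathcal R$. Choose $x_i\in\mathcal R_0$ converging to $x$.

Given $\kappa>0$, (R) provides a trajectory $y_i$ of $F$ on $[-i,i]$, starting at $x_i(-i)$ and within $\kappa$ of $x_i$. Extend it so that $y_i-x_i$ is affine on $[i,i+1]$ and vanishes outside $[-i,i+1]$. The defect of $y_i$ relative to $\mathrm{co}\,F$ is at most $(1+\ell)\kappa$ and is supported in $[i,i+1]$. For small $\kappa$, (24) gives a relaxed trajectory $x_i'$ with
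$$[x_i'-y_i](t)\le C_i\,\kappa\,e^{-\gamma|t|}.$$
Choose $\kappa=\kappa_i$ so small that $x_i'\in\mathcal R_0$ and $(1+C_i)\kappa_i\to0$. Then $x_i'\to x$ in $\mathcal R$, so $\dot x_i'$ and $\dot y_i$ converge to $\dot x$ in $L^1_{\rm loc}$. Therefore $x$ is a trajectory of $F$.

2) We use test arcs in the spirit of [19]. Under (H₄), $H_x(t,x,p)=\varphi_x(t,x,u)^Tp$ for every maximizing $u$, and so $H_x$ is continuous. Let $(\zeta,p)$ be an extremal in $\Lambda$. Then (18) gives $\dot p=-H_x(t,\zeta,p)$ and $\dot\zeta=\psi(t,\zeta)$, where
$$\psi(t,x)=\sum_{l=0}^m\alpha_l(t)\,\varphi(t,x,u_l(t))$$
for measurable convex weights $\alpha_l$ and measurable maximizers $u_l$. In particular, $\psi_x(t,\zeta)^Tp=-\dot p$.

Fix a large integer $N$. On $[-N,N]$, let $y$ solve
$$\dot y=\psi(t,y)+\kappa\,\frac p{|p|},\qquad y(-N)=\zeta(-N).$$
As $\kappa\to0$, we have $\|y-\zeta\|_\infty=O(\kappa)$ and
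$$\frac d{dt}\langle p,y-\zeta\rangle=\kappa|p|+o(\kappa).$$
By (R) applied to $F+\kappa p/|p|$, some arc with defect at most $\kappa$ lies within $\kappa^2$ of $y$. Shadowing then gives a trajectory $x$ with $\|x-y\|_\infty\le K\kappa+\kappa^2$. For this trajectory,
$$\frac d{dt}\langle p,x-\zeta\rangle\le H(t,x,p)-H(t,\zeta,p)-\langle H_x(t,\zeta,p),x-\zeta\rangle=o(\kappa).$$
Subtracting, integrating, dividing by $\kappa$ and letting $\kappa\to0$, we get
$$\int_{-N}^N|p|\le K\big(|p(N)|+|p(-N)|\big).$$
If $p$ were bounded, it would therefore be integrable. Since $|\dot p|\le\ell|p|$, it would tend to $0$ at $\pm\infty$. The same inequality would then give $p=0$, a contradiction. ◇

**Remark 6.1** Suppose that there is no bounded extremal in $\Lambda$.

1) The proof shows that every relaxed trajectory on $\mathbb R$ with values in $\Lambda$ is within $\varepsilon e^{-\gamma|t|}$ of an ordinary trajectory, for all $\varepsilon>0$ and $0<\gamma<\gamma_\Lambda$. For the relaxation theorem on a half-line, which needs no such hypothesis, see [8].

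2) If $S$ is the diagonal, condition (7) reads $p(0+)=p(0-)$. Theorem 5.1 therefore gives a closing lemma: every sufficiently long closed arc near $\Lambda$ with small defect is close to a periodic trajectory with the same period.

3) For autonomous $F$, an Euler polygon of step $h$ has defect at most $\ell Mh$. So, for small $h$, every such polygon defined on $\mathbb R$ and staying in $\Lambda$ lies within $O(h)$ of a single trajectory for all time.

The first two examples show that the criterion goes beyond both hyperbolicity and controllability.

**Example 6.1** *Let $F(x)=Bx+U$ near $\Lambda=\{0\}$, where $B$ is a matrix and $U=-U$ is compact. Extremals in $\Lambda$ are the nonzero solutions of $\dot p=-B^Tp$ that remain orthogonal to $U$. Hence $\gamma_\Lambda$ is the least value of $|\mathrm{Re}\,\lambda|$ over the uncontrollable eigenvalues $\lambda$ of the pair $(B,\mathrm{span}\,U)$. The criterion reduces to the Hautus test on the imaginary axis.*

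**Example 6.2** *Let $F(x)=\{v:|v|=c(x)\}$, where $c$ is a bounded Lipschitz function of class $C^2$ with $\inf c>0$. Then $H=c(x)|p|$ and (H₄) holds. Extremals project to geodesics of the metric $|dx|/c(x)$, and $p$ is bounded because $H$ is conserved. Thus this nonconvex inclusion has Lipschitz shadowing near $\Lambda$ if and only if $\Lambda$ contains no complete geodesic.*

The last example shows that the perturbations cannot be omitted from the converse in Theorem 5.1, and that (H₄) cannot be dropped from Theorem 6.1. For a related phenomenon in discrete time, see [17].

**Example 6.3** *Let $\phi(x)=x\big(1+\frac1{32}\sin(8\log|x|)\big)$, with $\phi(0)=0$, so that $\frac12\le\phi'\le\frac32$ off the origin. Put $g=-\phi/\phi'$, with $g(0)=0$, and let $F(x)=\{g(x)\}$ near $\Lambda=\{0\}$.*

*The derivative $g'=-1+\phi\phi''/\phi'^2$ is bounded. It is positive where the sine equals $-1$ and negative where it equals $1$, so it vanishes at points tending to $0$. Hence $(\zeta,p)=(0,1)$ is a bounded extremal.*

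*On the other hand, if $|\dot y-g(y)|\le\kappa$, then $u=\phi(y)$ satisfies $|\dot u+u|\le\frac32\kappa$. The trajectory $x(t)=\phi^{-1}(e^{a-t}u(a))$ therefore stays within $3\kappa$ of $y$. So $F$ has Lipschitz shadowing near $\Lambda$.*
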